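# Spacing limits for binary segmentation with refinement in the correlation of Gaussian random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galeano and Wied estimate breaks in a correlation by binary segmentation, followed by a refinement step that retests and relocates each estimate between its neighbours. Their consistency theorem uses a dominance condition, which we show holds only when there is at most one break. We determine how far the theorem extends without it. The setting is $T$ independent Gaussian observations, with jumps bounded away from zero, correlations bounded away from $\pm1$, and a critical value $c$ that grows faster than every power of $\log T$.

If all estimates are updated simultaneously, a bounded number of breaks is counted consistently down to spacing $c\sqrt T$. The dating errors are small relative to the spacing down to $\max(c\sqrt T,T^{2/3})$. Both limits are sharp up to factors $T^{o(1)}$. At a spacing $\Delta$ between them, repeated refinement can reduce any number $o(T^2/\Delta^3)$ of correctly found breaks to at most three. If the estimates are updated one after another and $c\le T^{1/6-\varepsilon}$, uniform consistency fails even for two breaks at $T/4$ and $3T/4$.

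## 1. Introduction and Summary

Correlations between financial returns shift over time, and one usually wants to know how often and when. Galeano and Wied (2014), henceforth GW, address this by combining the test of Wied, Krämer and Dehling (2012) with the binary segmentation of Vostrikova (1981). Their algorithm ends with a step of the kind used by Inclán and Tiao (1994): each estimated break is tested again between its two neighbours, and is then moved or deleted.

GW state consistency for a fixed step function that has a dominating break in every subinterval. Their simulations suggest that dominance is unnecessary. We first observe that the condition excludes every step function with two or more breaks. We then ask what the algorithm can do without it, allowing the minimal spacing $\Delta$ between breaks to be much smaller than $T$.

The answer depends on how the refinement is carried out. Suppose that the observations are independent and Gaussian, the jumps are bounded away from zero, and the correlations are bounded away from $\pm1$. Allow at most $\ell_0$ breaks, with $\ell_0\ge4$ fixed. Take the critical value $T^\gamma$, $0<\gamma<1/6$, and $\Delta=T^\delta$. The table gives the exponent $\delta$ above which the algorithm succeeds uniformly and below which it does not.

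| Refinement | Correct number of breaks | Also dating errors $o(\Delta)$ |
|---|---|---|
| Simultaneous, stopped as in GW | $1/2+\gamma$ | $2/3$ |
| Simultaneous, repeated indefinitely | $2/3$ | $2/3$ |
| Sequential, stopped as in GW | fails even for $\Delta=[T/4]$ | fails |

The exponent $2/3$ has a simple source. Let an interval of length about $T$ end $v$ observations after a break. On the long side of the break, the unweighted CUSUM has drift of order $v/T$, so its maximiser misses the break by about $(T/v)^2$. This error exceeds $v$ when $v<T^{2/3}$, and the refinement passes it on to the neighbouring estimate as an endpoint. We show that this feedback can erase true breaks, and can also keep two estimates alive on opposite sides of one break.

The asymmetric drift at a single break is classical; see, for example, Cai and Zhou (2026, Theorem 4.2). It is also known that the unweighted CUSUM can have a flat peak (Horváth and Rice, 2024, Example 2.3.1; Cai and Zhou, 2026, Remark 2), which weighting avoids (Venkatraman, 1992). Bai (1997) studies re-estimation between neighbours for least squares with spacing of order $T$, and Cho and Fryzlewicz (2012) use a related deletion step.

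Guarantees for weighted binary segmentation of a mean are stated for $\delta>3/4$ by Fryzlewicz (2014), for $\delta>7/8$ by Rice and Zhang (2022), and for $\delta>9/10$ by Cai and Zhou (2026). Those papers allow a growing number of breaks, and some allow dependence. For a bounded number of breaks, Theorem 1 reaches every $\delta>1/2$, with a nonlinear and unweighted statistic. Our lower bounds concern this algorithm only. Multiscale methods resolve mean breaks at logarithmic spacing (Cho and Kirch, 2022; Verzelen et al., 2023).

Section 2 describes the algorithm. Section 3 gives the consistency result, Section 4 the lower bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2. The algorithm and its refinement step

Let $(X_t,Y_t)$, $t=1,\dots,T$, have correlations $\rho_t$. For integers $a<b$, let $\hat\rho_{a,b}$ be the empirical correlation on $(a,b]$. Put

$$C_{a,b}(j)=(j-a)(\hat\rho_{a,j}-\hat\rho_{a,b}),\qquad Q(a,b)=\frac{\hat D_{a,b}}{\sqrt{b-a}}\max_{a\le j\le b}|C_{a,b}(j)|,$$

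with $C_{a,b}(a)=C_{a,b}(a+1)=0$. The scalar $\hat D_{a,b}$ is the normalisation of GW, recalled in Appendix A.1.

The smallest maximiser $m(a,b)$ of $|C_{a,b}|$ is the *split* of the interval. The interval is *significant* if $Q(a,b)>c$. We use one critical value $c=c_T$ for all tests, as GW's theory permits. Since $\hat D$ degenerates on very short intervals, those with fewer than $c$ observations count as not significant.

1. If $(0,T]$ is not significant, stop. Otherwise divide it at its split.
2. Divide significant segments at their splits until none is left.
3. Refine the resulting list $z_1\le\dots\le z_p$ by passes, with $z_0=0$ and $z_{p+1}=T$. In a pass, $z_k$ is replaced by $m(z_{k-1},z_{k+1})$ if $(z_{k-1},z_{k+1}]$ is significant, and is deleted otherwise.

The description in GW does not fix when an update takes effect, so we consider two versions.

- In a *simultaneous* pass, all intervals are taken from the old list. The new points are then sorted, and ties are kept.
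- In a *sequential* pass, the points are treated from left to right, each between its current neighbours.

The *original stopping rule* ends Step 3 after the first pass without a deletion. Inclán and Tiao (1994) continue until, in addition, no point moves by more than two observations. We denote the output by $\hat\tau_1\le\dots\le\hat\tau_{\hat\ell}$.

## 3. Asymptotic results

GW describe the breaks by a step function $g$ on $[0,1]$. Their Assumption 2 requires that, for all $0\le l_1<l_2\le1$, the absolute value of

$$A^*(z)=\int_{l_1}^z g(t)\,dt-\frac{z-l_1}{l_2-l_1}\int_{l_1}^{l_2}g(t)\,dt,\qquad z\in[l_1,l_2],$$

be constant or have a unique maximum.

**Proposition 1.** *A step function satisfies this condition if and only if it has at most one jump.*

We therefore drop the condition and work with the following model.

**Assumption A.** The vectors $(X_t,Y_t)$ are independent and bivariate normal, with constant means and constant positive variances. There are integers $0=\tau_0<\dots<\tau_{\ell+1}=T$ such that $\rho_t$ is constant on each regime $(\tau_k,\tau_{k+1}]$. Each regime has length at least $\Delta$, each jump has absolute size at least $\kappa$, and $|\rho_t|\le\rho^*$.

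The constants $\kappa\in(0,0.1]$ and $\rho^*\in[0.7,1)$ are fixed; these ranges only ensure that the examples below belong to the model. Everything else may depend on $T$. A limit that holds for all such sequences is therefore uniform over the model.

Write $x_T\prec y_T$ if $x_T(\log T)^k/y_T\to0$ for every $k$.

**Assumption B.** $1\prec c$ and $c\sqrt T\prec\Delta$.

For example, $c=T^\gamma$ and $\Delta=T^\delta$ qualify if $\gamma>0$ and $\delta>1/2+\gamma$. Assumption B implies GW's conditions $c\to\infty$ and $c=o(\sqrt T)$.

**Theorem 1.** *Let Assumptions A and B hold, let $\ell$ be bounded, and use simultaneous passes. With probability tending to one, the following statements hold.*

*(a) Under the original stopping rule, $\hat\ell=\ell$ and $\max_k|\hat\tau_k-\tau_k|\prec T$.*

*(b) Suppose also that $T^{2/3}\prec\Delta$. Then after every pass, however many are made, the list has $\ell$ points and their errors are $\prec\Delta$. From the second pass on, the errors are $O\big((T/\Delta)^2\log^4T\big)$.*

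In particular, for such data and $1\prec c\prec\sqrt T$, the algorithm is consistent for every fixed step function.

## 4. Lower bounds

In this section the observations are as in Assumption A, and we specify the correlations. The spacing in Theorem 1(a) is already needed for Step 1.

**Proposition 2.** *Let $1\prec c$, $\Delta\le T/3$ and $\Delta=o(c\sqrt T)$. If $\rho_t=0.1$ on $(\Delta,2\Delta]$ and $\rho_t=0$ elsewhere, then $\mathsf P(\hat\ell=0)\to1$.*

The next example shows that the exponent in Theorem 1(b) is sharp. Put $\tau_k=[T/2]+(k-1)\Delta$ for $k=1,\dots,\ell$, and give the $\ell+1$ regimes the correlations

$$0,\quad 0.3,\quad -0.1,\quad 0.1,\quad -0.1,\quad\dots,\quad\pm0.1,\quad 0. \tag{1}$$

**Theorem 2.** *Consider (1) under Assumption B, with $\ell\ge4$ and $\ell\Delta^3=o(T^2)$. Let $h$ satisfy $\ell\Delta=o(h)$ and $h=o(T^2/\Delta^2)$. With probability tending to one, Step 2 places a point at distance $\prec\Delta$ from every break, and the following hold for every list of $p\ge4$ points.*

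*(a) A simultaneous pass either deletes a point or produces a point smaller than $\tau_1-h$.*

*(b) Three consecutive passes, all simultaneous or all sequential, delete at least one point. Hence at most three points remain after $3p$ passes.*

*(c) A pass that deletes nothing changes some entry of the list by more than two.*

Take $\ell=4$ and use simultaneous passes with the original stopping rule. The count is correct by Theorem 1. By part (a), however, the first date is wrong by much more than $\Delta$, although Step 2 had found it accurately.

By parts (b) and (c), iterating until the list settles destroys the count as well, even when the iteration starts at the true breaks. For $\Delta=T^\delta$, almost $T^{2-3\delta}$ breaks can be lost.

**Remark.** Theorem 2 also holds for the cumulative sum of squares statistic of Inclán and Tiao, used with critical value $c$ on independent $N(0,1+\rho_t)$ observations. This is verified after its proof.

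Sequential passes can fail at much larger spacing. Put $\tau_1=[T/4]$ and $\tau_2=T-\tau_1$, and take the correlations

$$0.5-T^{-1/3},\qquad 0.6,\qquad 0.7. \tag{2}$$

These dates and levels converge to those of a design in GW's Table 13.

**Theorem 3.** *Consider (2) with $1\prec c\prec T^{1/6}$, sequential passes and the original stopping rule. There is a constant $k$ such that, with probability tending to one, $\hat\ell=3$,*

$$\tau_1-\hat\tau_1,\ \ \hat\tau_2-\tau_1\ \in\ \big[T^{2/3}\log^{-k}T,\ T^{2/3}\log^kT\big],\qquad|\hat\tau_3-\tau_2|\le\log^kT.$$

*The same holds, with a larger $k$, after any fixed number of further passes.*

Thus the first break is reported twice. Each of the two estimates is significant because the other lies on the opposite side of the break.

## 5. Conclusions

In the Gaussian model, GW's algorithm with simultaneous passes needs no dominating break. It counts a bounded number of breaks essentially down to the spacing at which its first test loses power. The deletions in Step 3 make this possible. The relocations impose a second limit at $T^{2/3}$, and applying them sequentially prevents uniform consistency even at spacing of order $T$.

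Theorem 1 does not cover serial dependence or a growing number of breaks. None of the theorems covers the fixed critical values used in applications.

## A. Appendix

Throughout, $T$ is large and $\lambda=\log T$. The constant $K$ depends only on $\kappa$ and $\rho^*$, and may change from line to line. We write $\epsilon_T$ for nonrandom sequences $\prec1$, and $x\simeq y$ for $|x-y|\le\epsilon_T|y|$. Window lengths are rounded to integers. By invariance, we take the means to be zero and the variances to be one.

### A.1. The scalar $\hat D$ and the noise

Let $n=b-a$ and $L=[\log n]$. Let $\tilde X_t,\tilde Y_t$ be the observations standardised by their empirical moments on $(a,b]$. Multiplying out the formula in GW's Appendix A.1 gives

$$\hat D_{a,b}^{-2}=\frac1n\sum_{t,t'\in(a,b]}\Big(1-\frac{|t-t'|}{L}\Big)_+\hat\psi_t\hat\psi_{t'},\qquad\hat\psi_t=\tilde X_t\tilde Y_t-\tfrac12\hat\rho_{a,b}(\tilde X_t^2+\tilde Y_t^2).$$

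Let $\bar\rho_{a,b}$ be the average of $\rho_t$ over $(a,b]$. Suppressing the indices $a,b$, define

$$A(j)=\sum_{t=a+1}^j(\rho_t-\bar\rho_{a,b}),\qquad M=\max_j|A(j)|,\qquad R=C-A,\qquad s=\operatorname{sign}C(m).$$

The function $A$ is linear on each regime, with slopes of absolute value at most 2. Both $A$ and $R$ vanish at $a$ and $b$. Finally, put

$$W(i,j)=\sum_{t=i+1}^j\Big(X_tY_t-\rho_t,\ \tfrac12(X_t^2+Y_t^2)-1\Big).$$

**Lemma 1.** *Let Assumption A hold and $1\prec c$. With probability tending to one, for all $a\le i<j\le b$,*

$$R(j)-R(i)=W_1(i,j)-\bar\rho_{a,j}W_2(i,j)+O\Big(\lambda\sqrt{i-a}\,\frac{j-i}{j-a}+\lambda\frac{j-i}{\sqrt{b-a}}+\lambda^2\Big), \tag{3}$$

$$|R(j)-R(i)|\le K\lambda^2\sqrt{j-i}. \tag{4}$$

*On the same event, $1/K\le\hat D^{-2}\le K\lambda$ whenever $b-a\ge c$. If, moreover, all but a fraction $\prec1$ of the interval has correlation $\rho$, then $\hat D^{-1}\simeq1-\rho^2$.*

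*Proof.* Apply Bernstein's inequality and a union bound. With probability tending to one, the centred sums of $X_t,Y_t,X_t^2,Y_t^2,X_tY_t$ over any $n$ consecutive indices are at most $K\lambda\sqrt n$ in absolute value.

Let $x\in\mathbb R^5$ contain the corresponding centred averages over $(a,j]$, and put $r_j=\bar\rho_{a,j}$. Then

$$\hat\rho_{a,j}=\frac{r_j+x_5-x_1x_2}{\sqrt{(1+x_3-x_1^2)(1+x_4-x_2^2)}}=r_j+x_5-\tfrac12r_j(x_3+x_4)+O(|x|^2).$$

For small $|x|$ this is Taylor's formula, and otherwise it follows from $|\hat\rho|\le1$. Hence

$$N(j):=(j-a)(\hat\rho_{a,j}-r_j)=W_1(a,j)-r_jW_2(a,j)+O(\lambda^2).$$

Insert this into $R(j)=N(j)-\frac{j-a}{b-a}N(b)$. The resulting expansion of $R$ holds trivially at $j=a,a+1$ as well. Since $|r_j-r_i|\le2(j-i)/(j-a)$, we obtain (3), and (4) follows.

Now let $n=b-a\ge c$ and $r=\bar\rho_{a,b}$. Replacing $\hat\psi_t$ by $X_tY_t-r(X_t^2+Y_t^2)/2$ changes $\hat D^{-2}$ by $O(\lambda^6/\sqrt n)$. The resulting expression $F$ is a polynomial of degree four in Gaussian variables, with variance $O(\lambda^3/n)$.

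Hypercontractivity gives $\|F-\mathsf EF\|_q\le q^2\|F-\mathsf EF\|_2$ for $q\ge2$ (Janson, 1997, Chapter 5). Markov's inequality with $q=3\lambda$ and a union bound then give $|F-\mathsf EF|\le\epsilon_T$ for all these intervals, with probability tending to one. Finally,

$$\mathsf EF=\frac1n\sum_t\big\{(1-r\rho_t)^2+(\rho_t-r)^2\big\}+\frac1n\sum_{t,t'}\Big(1-\frac{|t-t'|}{L}\Big)_+(\rho_t-r)(\rho_{t'}-r).$$

The last term lies between $0$ and $Ln^{-1}\sum_t(\rho_t-r)^2$. Both claims about $\hat D$ follow. ∎

For a fixed nonconstant step function and $(a,b]=(0,T]$, the last term has order $\log T$. Thus $\hat D$ does not have the positive limit required in GW's Assumption 3, and we do not use that assumption.

The next lemma says that splits avoid a prescribed small window unless the drift holds them there.

**Lemma 2.** *Let Assumption A hold. Let $t_0,h,w$ be nonrandom, with $1\prec w$ and $h=o(w)$. Let $J$ be $[t_0-w,t_0]$ or $[t_0,t_0+w]$, with no break in its interior. With probability tending to one, no interval $(a,b]$ satisfies all of the following:*

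- *$J\subset[a,b]$, $b-a\ge\lambda^3w$, and $m-a\notin(w/\lambda^3,\lambda^3w)$;*
- *$|m-t_0|\le h$;*
- *$sA(j)\ge sA(m)-|j-t_0|/\sqrt w$ for all $j\in J$ with $|j-t_0|\ge h$.*

*Proof.* Put $V(j)=W(0,j)-W(0,t_0)$. By Kolmogorov's inequality, $\max_{|j-t_0|\le h}|V(j)|=o_p(\sqrt w)$.

Under the first two conditions, the remainder in (3) between $m$ and any $j\in J$ is $O(\sqrt{w/\lambda}+\lambda^2)$. Therefore, uniformly over intervals satisfying all three conditions, and over $j\in J$ with $|j-t_0|\ge h$,

$$sC(j)-sC(m)\ge sV_1(j)-|V_2(j)|-\sqrt{|j-t_0|}-o_p(\sqrt w). \tag{5}$$

Passing to subsequences, assume that the correlation on $J$ converges to $\rho$. By Donsker's theorem, $V/\sqrt w$ along $J$ converges to a planar Brownian motion $B$ on $[0,1]$. Its covariance matrix has determinant $(1-\rho^2)^2>0$.

For either sign, the event $\pm B_1(t)-|B_2(t)|>2\sqrt t$ has a positive probability that does not depend on $t$. By Blumenthal's zero-one law, it occurs almost surely for some $t\in(0,1]$.

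Occurrence for some $t\in(\beta,1]$ is an open condition on the path. So, with limiting probability arbitrarily close to one when $\beta$ is small, there is for each sign a $j\in J$ with

$$|j-t_0|\ge\beta w,\qquad\pm V_1(j)-|V_2(j)|>2\sqrt{|j-t_0|}.$$

Then (5) gives $sC(j)>sC(m)$, contradicting the definition of $m$. ∎

### A.2. Properties of a single test

From now on we work on the event of Lemma 1. An interval *contains* a break $\tau$ if $a<\tau<b$. Let $\kappa_\tau$ be the absolute size of the jump at $\tau$.

Suppose that a contained break is at distance at least $x$ from both ends, where $x\le\Delta$. Then $|A(\tau-x)-2A(\tau)+A(\tau+x)|=\kappa_\tau x$, so

$$M\ge\kappa x/4. \tag{6}$$

**Lemma 3.** *Let Assumptions A and B hold, and put $n=b-a$. For a suitable constant $K_0$, define*

$$d=K_0c\sqrt{\lambda T},\qquad d'=\sqrt{d\Delta},\qquad\eta=K_0\lambda^4/c^2,$$

*so that $d\prec d'\prec\Delta$ and $\eta\prec1$. Then the following hold.*

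*(i) If the interval is significant, then $M\ge c\sqrt n/K$ and $sA(m)\simeq M$. In particular, it contains a break. If also $sA(j)-sA(m)\ge\theta|j-m|$ with $\theta>0$, then $|j-m|\le K\lambda^4/\theta^2$.*

*(ii) If the interval is not significant, every break it contains is within $K_0c\sqrt{\lambda n}\le d$ of an end.*

*(iii) Let the interval be significant. If $m$ is at or before its first break $\tau$, then $\tau-m\le\eta(m-a)$. If $m$ is at or after its last break $\tau$, then $m-\tau\le\eta(b-m)$.*

*(iv) Let $\tau$ be a break with $u=\tau-a>d$ and $v=b-\tau>d$. Suppose that at most $\min(u,v)/\lambda$ points of the interval lie outside the two regimes adjacent to $\tau$. Then the interval is significant, $sA(\tau)=M$, and*

$$\tau-m\le K\lambda^4(1+u/v)^2,\qquad m-\tau\le K\lambda^4(1+v/u)^2.$$

*(v) Suppose that the interval has at least $\Delta/\lambda^3$ points in a regime $(\tau^-,\tau]$ with correlation $\rho$. Suppose also that its overhangs $e^-=(\tau^--a)_+$ and $e=(b-\tau)_+$ are at most $\lambda d'$. Then $|A(\tau)|\simeq\kappa_\tau e$ if $e>0$, and likewise at $\tau^-$. With an absent overhang contributing zero,*

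$$Q(a,b)+O(\lambda^2)\simeq\frac{M}{(1-\rho^2)\sqrt n}\simeq\frac{\max(\kappa_{\tau^-}e^-,\kappa_\tau e)}{(1-\rho^2)\sqrt n}.$$

*Proof.* By (4), $\max|R|\le K\lambda^2\sqrt n$. Together with $\hat D\le K$ and $\lambda^2\prec c$, this gives the first claims of (i). The last claim follows from $sC(j)\le sC(m)$ and (4).

(ii) The claim is trivial for $n<c$. Otherwise the lower bound on $\hat D$ gives $M\le Kc\sqrt{\lambda n}$, and (6) applies.

(iii) In the first case, $sA$ is linear on $[a,\tau]$, with slope $sA(m)/(m-a)\ge c/(K\sqrt{m-a})$. Apply (i) with $j=\tau$. The second case is symmetric.

(iv) Significance follows from (ii). If $\tau$ were the only break, $|A|$ would be a tent of height $H=\kappa_\tau uv/(u+v)$. The outside points change $A$ by $o(H)$, and $A$ is $o(H)$ on those points. Thus $|A|$ peaks at $\tau$, the split lies in an adjacent regime, and $s$ is the sign of $A(\tau)$. The slopes towards the peak are at least $H/(2u)$ and $H/(2v)$. Apply (i).

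(v) Here $|\bar\rho_{a,b}-\rho|\le\epsilon_T$. Summing over the overhangs gives the values of $A$ at its only possible kinks. Now use Lemma 1. ∎

### A.3. Proofs of the results

*Proof of Proposition 1.* With at most one jump, $|A^*|$ is zero or a tent.

Otherwise let $z_1<z_2$ be consecutive jumps. For small $\beta>0$ and $x\in[0,1]$, take $l_1=z_1-\beta x$ and $l_2=z_2+\beta(1-x)$. At $x=0$ we have $A^*(z_1)=0\ne A^*(z_2)$, and at $x=1$ the reverse holds. By continuity, $|A^*(z_1)|=|A^*(z_2)|$ for some $x\in(0,1)$.

For this $x$, the function $A^*$ vanishes at both ends and has kinks exactly at $z_1$ and $z_2$. Hence $|A^*|$ is nonconstant, and both points maximise it. ∎

*Proof of Theorem 1.* For $\ell=0$, use Lemma 3(i). Let $\ell\ge1$.

For a break $\tau$, let $\tau^-$ and $\tau^+$ be the adjacent elements of $\{\tau_0,\dots,\tau_{\ell+1}\}$. Put $n_-=\tau-\tau^-$ and $n_+=\tau^+-\tau$.

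Consider the list after Step 2. By Lemma 3(ii), each break $\tau$ has a nearest point $z_\tau$ with $|z_\tau-\tau|\le d$. These points are distinct. Call all other points *surplus*. We show that the first pass deletes exactly the surplus points.

The *parent* of a point is the significant interval whose split produced it. If a neighbour of the point was found earlier, that neighbour is an end of the parent. Here $0$ and $T$ count as found first.

Every argument below has a mirror image. The only asymmetric hypothesis we use is the one on $m-a$ in Lemma 2, and we check it in a way that covers both orientations.

**Part 1: borderline splits do not occur.** Let $\rho$ be the correlation just before $\tau$, and put

$$x_\tau=c(1-\rho^2)\sqrt{n_-}/\kappa_\tau,\qquad\text{so that }1\prec x_\tau\prec\Delta.$$

By Lemma 3(v), this is the overhang at which the preceding regime becomes significant. We claim that, with probability tending to one,

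$$\text{no split of a significant interval is within }x_\tau/\lambda^5\text{ of }\tau+x_\tau. \tag{7}$$

For such a split, Lemma 3(iii) forces $a<\tau$ and $b-m\ge m-\tau$. So both $m-a$ and $b-m$ exceed $x_\tau/2$. Take $t_0=\tau+x_\tau$, $w=x_\tau/\lambda^4$ and $h=2x_\tau/\lambda^5$. The function $sA$ is linear on $[t_0-w,t_0+w]$, and hence nondecreasing in one of the two directions. Lemma 2, applied to both choices of $J$, proves (7).

We assume from now on that (7) and its mirror image hold for every break. We also assume the conclusion of Lemma 2 for $t_0=\tau$, $h=d$, $w\in\{\lambda d,\lambda^7d\}$ and both choices of $J$. Since $\ell$ is bounded, all this has probability tending to one. The rest of the proof is deterministic.

**Part 2: surplus points are deleted.** Let $z$ be surplus, with neighbours $a<z<b$. It lies inside a regime $(\tau^-,\tau]$, and the overhangs $e^-,e$ of $(a,b]$ are at most $d$.

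Suppose that $(a,b]$ is significant. By symmetry, let $\kappa_\tau e\ge\kappa_{\tau^-}e^-$. Then $M\le2(e^-+e)\le Ke$, so $e\ge c\sqrt{b-a}/K$. In particular $b=z_\tau$, and hence $e\le\tau-z$. The segment $(z,b]$ is not significant, so $e\le Kc\sqrt{\lambda(b-z)}$. Therefore

$$2(\tau-z)\ge b-z\ge(b-a)/(K\lambda). \tag{8}$$

Suppose that $a>\tau^-$. If $a$ had been found before $z$, Lemma 3(iii) would give $\tau-z\le\eta(z-a)$, contradicting (8). So $a$ was found after $z$, and Lemma 3(iii) gives $a-\tau^-\le\eta n_-$. Thus $b-a\simeq n_-$, whether or not $a>\tau^-$.

By (8), Lemma 3(v) now applies to both $(a,b]$ and $(z,b]$. The first is significant, which gives $e\ge(1-\epsilon_T)x_\tau$. The second is shorter and not significant, which gives $e\le(1+\epsilon_T)x_\tau$. Since $b=\tau+e$ is a split, this contradicts (7).

**Part 3: a neighbour found later is far from the break.** Let $z=z_\tau$ have neighbours $a<\tau<b$, and put $u=\tau-a$ and $v=b-\tau$. We claim that

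$$b\text{ found after }z\ \Rightarrow\ v\ge n_+/\lambda^2,\qquad a\text{ found after }z\ \Rightarrow\ u\ge n_-/\lambda^2. \tag{9}$$

Suppose that $b$ has parent $(z,b_0]$ and $v<n_+/\lambda^2$. Lemma 3(iii) excludes $z\ge\tau$, so $0<\tau-z\le v$.

Put $y=\min(b_0,\tau^+)$. Then $v\le(y-\tau)/\lambda^2$: this holds by assumption if $y=\tau^+$, and by Lemma 3(iii) otherwise. For the parent, $A$ is linear on $[\tau,y]$, so $|A(b)-A(\tau)|\le2M/\lambda^2$. Since $|A(b)|\simeq M$,

$$2(\tau-z)\ge|A(\tau)|\ge M/2\ge c\lambda\sqrt v/K.$$

But $(z,b]$ is not significant and has length at most $2v$, so $\tau-z\le Kc\sqrt{\lambda v}$. This contradiction and its mirror image prove (9).

**Part 4: the points $z_\tau$ survive.** With the notation of Part 3, we show that $(a,b]$ is significant and

$$\tau-m(a,b)\le\lambda^{22}\{d+(n_-/n_+)^2\},\qquad m(a,b)-\tau\le\lambda^{22}\{d+(n_+/n_-)^2\}. \tag{10}$$

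If both neighbours were found before $z$, then $(a,b]$ is its parent and $m(a,b)=z$, which proves the claim.

By symmetry, we may therefore assume that $a$ was found after $z$, so $u\ge n_-/\lambda^2$. The interval extends at most $d$ beyond each of $\tau^-$ and $\tau^+$. If also $v\ge n_+/\lambda^2$, Lemma 3(iv) proves the claim.

It remains to treat $v<n_+/\lambda^2$. By (9), the parent of $z$ is then $(a_0,b]$ for some $a_0<a$. We have $a_0<\tau^-$, since otherwise Lemma 3(iii), applied to the parent of $a$, would give $u\le\eta n_-$.

Write $A_0$ and $M_0$ for the quantities belonging to $(a_0,b]$. Since $|A_0(z)|\le2(b-z)\le4v$, we have $M_0\le5v$. The slope of $A_0$ on $[\tau^-,\tau]$ is thus at most $10v/n_-$ in absolute value. On $[\tau,b]$, the function $|A_0|$ decreases linearly to zero.

If $10v/n_-\le(\lambda^7d)^{-1/2}$, the parent would satisfy all conditions of Lemma 2 with $t_0=\tau$, $h=d$ and $J=[\tau-w,\tau]$, for one of $w=\lambda d$ and $w=\lambda^7d$. Indeed, the two excluded ranges for $z-a_0$ are disjoint. This was ruled out in Part 1, so

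$$(n_-/v)^2\le100\lambda^7d. \tag{11}$$

If $v\ge d'$, Lemma 3(iv) and (11) prove the claim.

Now let $v<d'$. Applying (6) at $\tau^-$ gives $\tau^--a_0\le Kd'$, so Lemma 3(v) applies to the parent. Also $|A_0(z)|\le|A_0(\tau)|+2M_0d/n_-$. Hence

$$M_0\simeq|A_0(\tau)|\simeq\kappa_\tau v.$$

The parent is significant, so $v\ge(1-\epsilon_T)x_\tau$. Since $b$ is a split, (7) improves this to $v\ge(1+\lambda^{-5})x_\tau$. By Lemma 3(v), the shorter interval $(a,b]$ is therefore significant.

If $a<\tau^-$, Lemma 3(v) for the non-significant segment $(a,z]$ gives $\kappa_{\tau^-}(\tau^--a)\le(1+\epsilon_T)\kappa_\tau x_\tau$. Whether or not $a<\tau^-$, it follows that

$$|A_{a,b}(j)|\le(1-\lambda^{-5}/2)\,|A_{a,b}(\tau)|\qquad\text{for }a\le j\le\max(a,\tau^-).$$

By Lemma 3(i), the split lies beyond these indices, and $s$ is the sign of $A_{a,b}(\tau)$. The slope towards $\tau$ is at least $v/(K\lambda^5n_-)$ on the left and $\kappa/2$ on the right. Lemma 3(i) and (11) now give (10).

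**Part 5: later passes.** The first pass leaves $\ell$ points $y_1,\dots,y_\ell$ satisfying (10). Put $y_0=0$ and $y_{\ell+1}=T$. Since $T\prec\Delta^2$, the two bounds in (10) are $\prec n_-$ and $\prec n_+$, respectively.

Consequently the points are in order, and $\tau_k$ is at least $\Delta/2$ from both ends of $(y_{k-1},y_{k+1}]$. By Lemma 3(ii), a second pass deletes nothing. Hence $\hat\ell=\ell$.

Let $m$ be the split of this interval, and by symmetry suppose that $m<\tau_k$.

- If $\tau_k-\tau_{k-1}<T^{3/4}$, then $\tau_k-m\le\tau_k-y_{k-1}\prec T$.
- Otherwise (10) bounds the left overhang by $\lambda^{22}(d+\sqrt T)\prec\Delta$, while (6) gives $M\ge\Delta/K$. So $m$ lies in the regime preceding $\tau_k$, where $sA$ has slope at least $M/(2T)$. Lemma 3(i) gives $\tau_k-m\le K\lambda^4T^2/\Delta^2\prec T$.

Sorting does not increase the largest error. This proves (a).

If $T^{2/3}\prec\Delta$, the bounds in (10) are $\prec\Delta$. By Lemma 3(iv), the next pass retains all points and has errors at most $K\lambda^4(T/\Delta)^2\prec\Delta$. Induction proves (b). ∎

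*Proof of Proposition 2.* On $(0,T]$ we have $M\le0.1\Delta$. If $c>T$, the interval is not significant by convention. Otherwise Lemma 1 gives $Q(0,T)\le K(\Delta/\sqrt T+\lambda^2)=o(c)$. ∎

*Proof of Theorem 2.* The statement about Step 2 is Lemma 3(ii).

Let $G(j)=\sum_{t\le j}\rho_t$. This function is zero up to $\tau_1$, rises linearly to $0.3\Delta$ at $\tau_2$, and then stays in $[0.2\Delta,0.3\Delta]$. We prove three facts.

**(F1)** If $(a,b]$ is significant, $a\le\tau_1-h/2$ and $b\le\tau_\ell+2$, then $m(a,b)\le\tau_1+K\lambda^4$.

**(F2)** If $(0,b]$ is significant and $b\le\tau_\ell+2$, then $m(0,b)<\tau_1-h$.

**(F3)** An interval with $b\le\tau_1+\lambda^5$ or $a\ge\tau_\ell$ is not significant.

In (F3) we have $M\le\lambda^5$, so Lemma 3(i) applies.

In (F1) we must have $b>\tau_1$. Since $\ell\Delta=o(h)$, uniformly for $\tau_1\le j\le b$,

$$A(j)=G(j)-\frac{j-a}{b-a}G(b)=G(j)-(1-o(1))G(b).$$

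Thus $-A(\tau_1)=(1-o(1))G(b)$. Also $G(j)\le\frac32G(b)$, so $\max A\le(\frac12+o(1))G(b)$ and $s=-1$. For $j\ge\tau_2$ we have $G(j)\ge\frac23G(b)$, and hence $-A(j)\le G(b)/3$. Therefore $m<\tau_2$.

Between $\tau_1$ and $\min(b,\tau_2)$, the slope of $A$ is $0.3-o(1)$. So $-A$ peaks at $\tau_1$, and Lemma 3(i) proves (F1).

For (F2), the slope of $-A_{0,b}$ before $\tau_1$ is $G(b)/b\le\Delta/T$. Apply Lemma 2 with $t_0=\tau_1$, $w=(T/\Delta)^2\prec T$ and $J=[\tau_1-w,\tau_1]$. With probability tending to one, $|m(0,b)-\tau_1|>h$ for all these $b$. Together with (F1), this proves (F2).

Now consider a pass without deletion over at least four points. The fourth test is significant. By (F3), the third point is smaller than $\tau_\ell$. This refers to the old list for a simultaneous pass, and to the new list for a sequential pass.

(a) In a simultaneous pass without deletion, $z_2\le z_3<\tau_\ell$. So (F2) applies to the first test.

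(b) Suppose that three consecutive passes delete nothing. In either version, the third point is smaller than $\tau_\ell$ at the start of the second pass. By (F2), that pass moves the first point below $\tau_1-h$.

The left end of its second test is also below $\tau_1-h$. In the sequential version it is the point just computed. In the simultaneous version this follows from (a), applied to the first pass. By (F1), the second pass thus leaves two points at or below $\tau_1+K\lambda^4$. By (F3), the third pass deletes the first point, a contradiction.

(c) Suppose that a pass deletes nothing and changes no entry by more than two. Then the old third point is at most $\tau_\ell+2$. By (F2), the new first point is below $\tau_1-h$, so the old one is below $\tau_1-h/2$. By (F1), the new second point is at most $\tau_1+K\lambda^4$, so the old one is at most $\tau_1+\lambda^5$. By (F3), the first test was not significant, a contradiction. ∎

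*Proof of the Remark.* The statistic of Inclán and Tiao has the form $Q$, with

$$C(j)=\sum_{t=a+1}^j\big(X_t^2-\overline{X^2}\big),\qquad\hat D^{-1}=\sqrt2\,\overline{X^2},$$

where the average is over $(a,b]$. The function $A$ is unchanged. Formulas (3) and (4) hold with $W_1$ the centred sums of $X_t^2$ and $W_2=0$. Also $\hat D^{-1}\simeq\sqrt2(1+\bar\rho_{a,b})$ for $b-a\ge c$. Lemma 2 follows with $B_2=0$, and Lemma 3(i) and (ii) follow as before. The proof of Theorem 2 uses nothing else. ∎

*Proof of Theorem 3.* Here $\Delta=\tau_1$, Assumption B holds, and $d\prec T^{2/3}$.

Write $x\approx T^{2/3}$ if $\lambda^{-k}\le x/T^{2/3}\le\lambda^k$, and $x=\tilde O(1)$ if $|x|\le\lambda^k$, for a nonrandom constant $k\ge1$. Given $k$ in the hypotheses, the following hold with probability tending to one, simultaneously for all $a,b$, with a larger constant in the conclusions.

**(R1)** If $b-\tau_1\approx T^{2/3}$, then $(0,b]$ is significant and $\tau_1-m(0,b)\approx T^{2/3}$.

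**(R2)** If $\tau_1-a\approx T^{2/3}$ and $b-\tau_2=\tilde O(1)$, then $(a,b]$ is significant and $m(a,b)-\tau_1\approx T^{2/3}$.

**(R3)** If $a-\tau_1\approx T^{2/3}$, then $(a,T]$ is significant and $m(a,T)-\tau_2=\tilde O(1)$.

Lemma 3(iv) gives (R3), as well as significance and the upper bounds in (R1) and (R2). It also shows that, in these two cases, the split is at most $K\lambda^4$ from $\tau_1$ if it falls on the short side.

On the long side, the slope of $A$ is at most $K\lambda^kT^{-1/3}$ in absolute value. Apply Lemma 2 on that side with

$$t_0=\tau_1,\qquad w=T^{2/3}\lambda^{-2k-4},\qquad h=w/\lambda.$$

A split within $h$ of $\tau_1$ would have $m-a\ge\lambda^3w$, so it is excluded. This gives the lower bounds.

We now follow the algorithm. The interval $(0,T]$ is significant by Lemma 3(ii). On it, $-A$ rises with slope about $0.1$ up to $\tau_1$. It then falls with slope $T^{-1/3}\tau_1/T$ up to $\tau_2$, and with slope about $0.1$ afterwards. By Lemma 3(i) and the same application of Lemma 2, the first split $m_1$ satisfies $m_1-\tau_1\approx T^{2/3}$.

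By (R1), Lemma 3(iv) and (R3), respectively, Step 2 also produces

$$m_2=m(0,m_1),\qquad m_3=m(m_2,m_1),\qquad m_4=m(m_1,T),$$

with $\tau_1-m_2\approx T^{2/3}$, $m_3-\tau_1=\tilde O(1)$ and $m_4-\tau_2=\tilde O(1)$. Every resulting segment has $M=\tilde O(1)$ and is not significant. So Step 2 ends with the list $m_2<m_3<m_1<m_4$.

The first sequential pass proceeds as follows.

1. It deletes $m_2$, because $M=\tilde O(1)$ on $(0,m_3]$.
2. It tests $m_3$ on $(0,m_1]$ and moves it to $m_2$.
3. It tests $m_1$ on $(m_2,m_4]$. By (R2), the point survives at distance $\approx T^{2/3}$ to the right of $\tau_1$.
4. By (R3), the last point survives within $\tilde O(1)$ of $\tau_2$.

By (R1)–(R3), a pass over a list of this form deletes nothing and returns a list of the same form. The algorithm therefore stops after the second pass with three points. The same argument covers any fixed number of further passes. ∎
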